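# A Short Proof of the Validity of the Disjoint Route Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Disjoint Route (DR) inequalities of Avella, Boccia, and Wolsey are cutting planes for the single-product Inventory Routing Problem with identical vehicles, at most one visit per client and period, and the Maximum Level replenishment policy. We give a simpler proof that the whole family is valid. A delivery raises a client's stock through an interval of levels. The overlap of this interval with a fixed layer of the client's store is at most the amount delivered and at most the width of the layer. Summing along the routes gives a general inequality with no case distinctions, and the DR inequalities follow by substituting four particular layers. The same argument covers storage capacities that vary over time.

**Keywords:** inventory routing • valid inequalities • disjoint route inequalities

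## 1. Introduction

In the Inventory Routing Problem (IRP), a supplier plans both the quantities sent to its clients and the vehicle routes that carry them. Under the Maximum Level policy, a delivery may have any size that fits in the client's store. Its size is thus limited by the vehicle on one side and by the client's stock on the other. The Disjoint Route (DR) inequalities combine these two limits in one constraint.

### 1.1. Literature Review

Exact methods for the IRP go back to the Branch-and-Cut algorithm of Archetti et al. (2007). Avella, Boccia, and Wolsey (2017) introduced the DR inequalities, and their validity is Theorem 1 of that paper. We know of no proof other than theirs, which is elementary and has three steps:

1. The bound for a route is split among its clients, using the superadditivity of the minimum.
2. Seven estimates, spread over four classes of clients, compare each client's term with its delivery and with a class-dependent weight.
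3. The results are summed over the routes.

We keep their third step. The first is not needed, and we replace the second by one bound, common to all clients, on the overlap of two intervals. The four classes appear only at the end, when this overlap is evaluated.

Dividing a delivery into parts is an old idea in lot-sizing. Division by period of consumption underlies the reformulation of Krarup and Bilde (1977) and the $(\ell,S)$ inequalities of Barany, Van Roy, and Wolsey (1984). Desaulniers, Rakke, and Coelho (2016) use it for the IRP, with a first-in, first-out rule. Our layers at the bottom of the store are a form of this idea. Lot-sizing inequalities that exploit the storage bound, as our top layer does, were studied by Atamtürk and Küçükyavuz (2005). The proof below relies on no result from any of these papers.

### 1.2. Outline of the Paper

Section 2 defines the single-period model. Section 3 proves an inequality for arbitrary layers. Section 4 deduces the DR inequalities and treats time-varying storage capacities. Section 5 concludes.

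## 2. Problem Definition and Formulation

Let $I$ be the set of clients, $0$ the depot, $I_0=I\cup\{0\}$, and $A$ the set of arcs $ij$ joining distinct nodes of $I_0$. There are $K$ vehicles of capacity $C$. Client $i$ has storage capacity $W^i$ and demand $D^i_\tau$ in period $\tau$. We write $D^i_{u,v}=\sum_{\tau=u}^v D^i_\tau$, and $\delta^-(U)$ for the set of arcs entering $U\subseteq I$.

Fix a period $t$. The variables are:

- $x^i_\tau$, the delivery to client $i$ in period $\tau$;
- $s^i_\tau$, the stock of client $i$ when period $\tau$ ends;
- $y^{ij}_t$ and $z^i_t$, which indicate whether arc $ij$ is used and whether client $i$ is visited;
- $z^0_t$, the number of vehicles used.

The single-period set SIRP of Avella, Boccia, and Wolsey (2017) is given by

$$\sum_{i:\,ij\in A}y_t^{ij}=\sum_{i:\,ji\in A}y_t^{ji}=z_t^j,\qquad j\in I_0,\tag{1}$$

$$\sum_{ij\in\delta^-(U)}y_t^{ij}\ge z_t^\ell,\qquad \ell\in U\subseteq I,\tag{2}$$

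$$C\sum_{ij\in\delta^-(U)}y_t^{ij}\ge\sum_{i\in U}x_t^i,\qquad U\subseteq I,\tag{3}$$

$$z_t^i\le z_t^0\le K,\quad 0\le x_t^i\le W^iz_t^i,\qquad i\in I,\tag{4}$$

$$z_t^0\in\mathbb Z_+,\quad z_t^i\in\{0,1\},\quad y_t^{ij}\in\{0,1\},\qquad i\in I,\ ij\in A,\tag{5}$$

$$s^i_{\tau-1}+x^i_\tau=D^i_\tau+s^i_\tau,\quad x^i_\tau\ge0,\qquad i\in I,\ \tau\in\{t,t+1\},\tag{6}$$

$$0\le s^i_\tau\le W^i-D^i_\tau,\qquad i\in I,\ \tau\in\{t-1,t,t+1\}.\tag{7}$$

As in their theorem, $W^i$ does not depend on the period. Section 4.1 removes this assumption.

A *route* $R$ is an elementary directed cycle through the depot, and $V(R)$ is its set of clients. Constraints (1)–(5) have their usual meaning:

> **(F)** The used arcs are partitioned into routes with no client in common. Each of these routes delivers at most $C$, and a client on none of them receives nothing.

Indeed, by (1) and (5) the used arcs split into elementary cycles, and each client lies on at most one. By (2), every such cycle $R$ contains the depot. Exactly one used arc enters $V(R)$, so (3) bounds its load by $C$. A client on no cycle has $z^i_t=0$, and hence $x^i_t=0$ by (4).

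## 3. The Single-Period Subproblem: Introducing Layers

The delivery in period $t$ raises the stock of client $i$ from $p^i$ to $q^i$, where

$$p^i=s^i_{t-1},\qquad q^i=p^i+x^i_t=s^i_t+D^i_t.$$

A *layer* for client $i$ is specified by two real numbers $a^i$ and $c^i$, and its *width* is $c^i-a^i$. We think of it as the part $[a^i,c^i]$ of the store. Its *overlap* with the delivery is

$$f^i=\min(q^i,c^i)-\max(p^i,a^i).$$

This is the length of $[p^i,q^i]\cap[a^i,c^i]$ when the intervals meet. It is allowed to be negative.

**Proposition 1.** *Choose a layer for each client of a set $S\subseteq I$. Suppose that the numbers $\mu^{ij}$, $ij\in A$, satisfy*

$$\sum_{ij\in R}\mu^{ij}\ge\min\Big(C,\sum_{i\in V(R)\cap S}(c^i-a^i)\Big)\tag{8}$$

*for every route $R$. Then every point of SIRP satisfies*

$$\sum_{ij\in A}\mu^{ij}y^{ij}_t\ge\sum_{i\in S}f^i.\tag{9}$$

**Proof.** By definition, $f^i\le q^i-p^i=x^i_t$ and $f^i\le c^i-a^i$. So on each route $R$ of (F),

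$$\sum_{i\in V(R)\cap S}f^i\le\min\Big(C,\sum_{i\in V(R)\cap S}(c^i-a^i)\Big)\le\sum_{ij\in R}\mu^{ij}.$$

Add these inequalities. The remaining clients of $S$ have $f^i\le x^i_t=0$, so (9) follows. □

## 4. The DR Inequalities

**Theorem 1 (Avella, Boccia, and Wolsey 2017).** *Let $S\subseteq I$ be partitioned into $S_1,S_2,S_3,S_4$. Suppose that the numbers $\mu^{ij}\ge0$, $ij\in A$, satisfy*

$$\sum_{ij\in R}\mu^{ij}\ge\min\Big(C,\sum_{i\in V(R)\cap S_1}W^i+\sum_{i\in V(R)\cap S_2}D^i_{t,t+1}+\sum_{i\in V(R)\cap S_3}D^i_t+\sum_{i\in V(R)\cap S_4}D^i_{t-1}\Big)\tag{10}$$

*for every route $R$. Then every point of SIRP satisfies the DR inequality*

$$\sum_{ij\in A}\mu^{ij}y^{ij}_t\ge\sum_{i\in S_1}x^i_t+\sum_{i\in S_2}(x^i_t-s^i_{t+1})+\sum_{i\in S_3}(x^i_t-s^i_t)+\sum_{i\in S_4}\big(s^i_t-(W^i-D^i_{t-1,t})\big).\tag{11}$$

**Proof.** Apply Proposition 1 to the layers in the table, where the index $i$ is omitted. Their widths turn (8) into (10). The overlaps are read off from the bounds (7), which give $0\le p\le W-D_{t-1}$ and $D_t\le q\le W$.

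| Class | Layer $[a,c]$ | Overlap $f$ |
|---|---|---|
| $S_1$ | $[0,\ W]$ | $q-p=x_t$ |
| $S_2$ | $[0,\ D_{t,t+1}]$ | $\min(q,D_{t,t+1})-p\ \ge\ x_t-s_{t+1}$ |
| $S_3$ | $[0,\ D_t]$ | $D_t-p=x_t-s_t$ |
| $S_4$ | $[W-D_{t-1},\ W]$ | $q-(W-D_{t-1})=s_t-(W-D_{t-1,t})$ |

The inequality in the second row holds because, by (6), $q-s_{t+1}=D_{t,t+1}-x_{t+1}$, and this number is at most both $q$ and $D_{t,t+1}$. Thus (9) implies (11). □

### 4.1. Time-Varying Storage Capacities

Avella, Boccia, and Wolsey (2017) remark that non-constant storage bounds can be handled by restricting $S_4$. With layers, no restriction is needed.

**Proposition 2.** *Replace $W^i$ by $W^i_t$ in (4) and by $W^i_\tau$ in (7). Then Theorem 1 holds with the following changes:*

(i) *in (10), the weight of $i\in S_1$ is $W^i_t$, and that of $i\in S_4$ is $W^i_t-W^i_{t-1}+D^i_{t-1}$;*

(ii) *in (11), the term of $i\in S_4$ is $s^i_t-(W^i_{t-1}-D^i_{t-1,t})$.*

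**Proof.** Proposition 1 still applies, since it uses neither the values of the storage capacities nor the signs of the widths. The bounds are now $0\le p\le W_{t-1}-D_{t-1}$ and $D_t\le q\le W_t$. For $S_1$, take the layer $[0,W_t]$, whose overlap is $x_t$. For $S_4$, take $a=W_{t-1}-D_{t-1}$ and $c=W_t$, whose overlap is $q-a$, the term in (ii). The other two rows of the table are unchanged. □

## 5. Final Remarks

The layers explain the form of (11). Class $S_1$ counts everything that enters the store. Classes $S_2$ and $S_3$ concern the bottom of the store, which holds the demand of the next two periods or of the next one. Class $S_4$ concerns the space at the top that the previous period's demand has freed. The terms for $S_3$ and $S_4$ look unrelated in (11), but they are the same quantity measured at opposite ends of the store.

For arbitrary layers, the right-hand side of (9) is concave and piecewise linear, so (9) need not itself be a cutting plane. It becomes one when each overlap is replaced by a linear lower bound, as in the table. We have not investigated whether other layers give cuts that are useful in computation.
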